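\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}

\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]

\title{\bf The Minimal $\alpha$ of an $N$-Player Game: A Sharp Order-of-Moves Criterion with Applications to Stochastic Linear-Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate from both sides the least $\alpha$, denoted by $\alpha^*$, for which an $N$-player game is an $\alpha$-potential game. Let the members of a coalition change their strategies one at a time, and add up the cost changes of the movers. Let $\rho$ be the largest amount, per member, by which this total can depend on the order of the moves. For every game with $N\ge3$ players and real-valued costs, we prove
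\[
\frac{\rho}{2}\le\alpha^*\le C\,\frac{\log N}{\log\log N}\,\rho
\]
with a universal constant $C$. The factor has optimal order, already for a network stochastic linear-quadratic (LQ) game. More generally, cycles in which no player moves more than $\beta$ times, $2\le\beta\le N$, determine $\alpha^*$ up to a factor whose exact worst-case order is $\log N/\log(\beta\log N)$. For open-loop stochastic LQ games with controlled diffusion, we express $\rho$ through the variational processes. For network games with uniformly bounded and nondegenerate inner-product interactions, $\alpha^*$ is comparable to its value in a static two-action game, uniformly in $N$ and in the weights. If, in addition, the weights are $O(1/N)$, then $\alpha^*\to0$ exactly when the normalized cut norm of their antisymmetric part tends to zero.
\end{abstract}

\section{Introduction}

In a potential game, one function records the cost change caused by every unilateral deviation. Monderer and Shapley \cite{MS} proved that such a function exists if and only if, whenever two players deviate in turn, the sum of their cost changes does not depend on who goes first. Heterogeneous games seldom pass this test. Near-potential games \cite{COP} and $\alpha$-potential games \cite{GLMSW,GLZ} therefore allow an error $\alpha$ in each deviation. A minimizer of an $\alpha$-potential function is an $\alpha$-Nash equilibrium, and moves that each gain more than $\alpha$ cannot form a cycle. The strength of the method is thus measured by the least admissible error $\alpha^*$.

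For differential games, the available estimates concern particular potential functions. Guo, Li and Zhang \cite{GLZ} integrate the players' derivatives along a segment, and bound the error by a maximal row sum of pairwise asymmetries. Bounds of this form have since been obtained through backward equations \cite{GLZbsde}, for jump diffusions \cite{GLZjump}, for decentralized feedback policies \cite{HWZD,PZ}, and for static network games \cite{RJPKT}. Guo, Wang and Zhang \cite{GWZ} relate the vanishing of such a parameter to potential mean field games. Our starting point is the paper of Hao and Shi \cite{HS} on stochastic {\it linear-quadratic} (LQ) games with controlled diffusion. They write the potential of \cite{GLZ} as a finite-dimensional control cost, and they give a blockwise row-sum bound which, in one example, improves on \cite{GLZbsde} by a factor of order $N$. That example raises the question of how large $\alpha^*$ really is.

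One can also search for a best potential by optimization: by least squares or linear programming in finite games \cite{CMOP,COP}, by semi-infinite programming in Markov games \cite{GLMSW}, or within a prescribed parametric class \cite{CM}. These methods do not identify which features of a game govern $\alpha^*$ as $N$ grows. We address this by a quantitative form of the Monderer--Shapley test, with coalitions in place of pairs.

\begin{itemize}
\item First, for an arbitrary game with $N\ge3$, we show that the order sensitivity $\rho$ of Definition~\ref{def:rho} determines $\alpha^*$ up to a factor $O(\log N/\log\log N)$. No smoothness, convexity or information structure is assumed. If one tests all cycles with at most $\beta$ moves per player, $2\le\beta\le N$, the factor is $O(\log N/\log(\beta\log N))$. Both orders are optimal (Theorems~\ref{thm:main} and \ref{thm:sharp}). In particular, such a test is accurate up to a constant for all games if and only if $\beta$ is at least a fixed positive power of $N$.

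\item Second, for the open-loop LQ games of \cite{HS}, we give an exact formula for $\rho$ in terms of the variational processes (Theorem~\ref{thm:LQ}). The resulting lower bound holds for every potential function, quadratic or not.

\item Third, we treat network games with bounded and nondegenerate inner-product interactions (Assumption~\ref{ass:net}), which include the network LQ game of \cite{GLZ,HS}. Up to constants depending only on that assumption, $\alpha^*$ equals its value in a static two-action game. When the interaction comes from a bounded continuous positive definite kernel, a standard control cost attains this order (Theorem~\ref{thm:net}). We also obtain an exact formula for acyclic LQ networks with a common drift and $\mathcal H^2$-ball constraints, a necessary and sufficient condition for $\alpha^*\to0$ under weights $O(1/N)$, and the order $N^{-1/2}$ on dense directed random graphs.
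\end{itemize}

The main proof borrows the averaging over orders from Shapley \cite{Sh}, and the summation over time scales from chaining arguments. Two further steps give the sharp result. A symmetrization shows that changes of order control all triangles of profiles. Then the players who move repeatedly in a time window are frozen, at a price that telescopes over the scales.

Section 2 fixes the definitions. Section 3 proves the general estimates and their optimality. Sections 4 and 5 deal with LQ games and network games, and Section 6 lists what remains open.

\subsection*{Notation used in this paper}

We write $\mathcal I_N=\{1,\ldots,N\}$. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant. On a filtered probability space, $\mathcal H^2$ is the Hilbert space of progressively measurable processes with $\|u\|_{\mathcal H^2}^2=\mathbb E\int_0^T|u_s|^2ds<\infty$. For $N\ge3$ and $2\le\beta\le N$, put
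\[
\kappa(N,\beta):=\frac{\log N}{\log(\beta\log N)},\qquad\text{so that}\qquad \frac12\le\kappa(N,\beta)\le\frac{\log N}{\log\log N}.
\]

\section{Preliminaries}

\subsection{The minimal $\alpha$}

A game consists of nonempty strategy sets $\mathcal A_i$ and costs $J_i:\mathcal A\to\mathbb R$, $i\in\mathcal I_N$, where $\mathcal A=\prod_i\mathcal A_i$. Strategies may be actions, open-loop controls or feedback policies.

\begin{mydef}
A function $\Phi:\mathcal A\to\mathbb R$ is an $\alpha$-potential function if
\begin{equation}\label{eq:potential}
\big|J_i(b)-J_i(a)-\Phi(b)+\Phi(a)\big|\le\alpha
\end{equation}
for every $i$ and all $a,b\in\mathcal A$ with $a_{-i}=b_{-i}$. We let $\alpha^*\in[0,\infty]$ be the infimum of the $\alpha$ for which such a function exists.
\end{mydef}

\subsection{Paths, cycles and order sensitivity}

A \emph{path} $\gamma$ of length $|\gamma|=\ell$ consists of profiles $a^0,\ldots,a^\ell$ and a \emph{schedule} of movers $i_1,\ldots,i_\ell$, such that $a^{t-1}$ and $a^t$ agree outside $i_t$. Null moves, with $a^t=a^{t-1}$, are allowed and are counted. Set
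\[
I(\gamma):=\sum_{t=1}^{\ell}\big[J_{i_t}(a^t)-J_{i_t}(a^{t-1})\big].
\]
Reversing a path changes the sign of $I$. A \emph{cycle} is a path with $\ell\ge1$ and $a^\ell=a^0$. Let $d(a,b)$ be the number of players with $a_i\ne b_i$. A path from $a$ to $b$ is \emph{direct} if each of these players moves once and nobody else moves.

\begin{mydef}\label{def:rho}
The \emph{order sensitivity} of the game is
\[
\rho:=\sup\Big\{\frac{|I(\gamma)-I(\gamma')|}{d(a,b)}:\ a\ne b,\ \gamma,\gamma'\text{ direct paths from }a\text{ to }b\Big\},
\]
with $\sup\emptyset=0$. For $\beta\in\{2,3,\ldots,\infty\}$, let $\tau_\beta$ be the supremum of $|I(\gamma)|/|\gamma|$ over the cycles in which no player moves more than $\beta$ times.
\end{mydef}

Following one direct path and returning along another gives
\begin{equation}\label{eq:easy}
\rho/2\le\tau_2\le\tau_\beta\le\tau_\infty .
\end{equation}
The next lemma is the usual duality between potentials and cycles, proved by Rockafellar's path construction \cite{Ro}.

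\begin{mylem}\label{lem:dual}
We have $\alpha^*=\tau_\infty$. Fix $z\in\mathcal A$ and $\alpha^*\le\lambda<\infty$, and put
\[
\Phi_\lambda(a):=\inf\big\{I(\gamma)+\lambda|\gamma|:\ \gamma\text{ is a path from }z\text{ to }a\text{ in which every player moves}\big\}.
\]
Then $\Phi_\lambda$ is a $\lambda$-potential function. It is upper semicontinuous if the $\mathcal A_i$ are metric spaces and the $J_i$ are continuous. If $\lambda>\alpha^*$, only paths with $|\gamma|\le N(\lambda+\alpha^*)/(\lambda-\alpha^*)$ are needed.
\end{mylem}

\begin{proof}
Summing \eqref{eq:potential} around a cycle gives $\tau_\infty\le\alpha^*$. Now let $\tau_\infty\le\lambda<\infty$. Let $\gamma_a$ be the path of length $N$ in which players $1,\ldots,N$ switch from $z_i$ to $a_i$. Closing any path $\gamma$ from $z$ to $a$ by the reversal of $\gamma_a$ shows that
\begin{equation}\label{eq:long}
I(\gamma)+\lambda|\gamma|\ge I(\gamma_a)-\tau_\infty N+(\lambda-\tau_\infty)|\gamma| .
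\end{equation}
Thus $\Phi_\lambda$ is finite. If $a_{-i}=b_{-i}$, appending one move gives $\Phi_\lambda(b)\le\Phi_\lambda(a)+J_i(b)-J_i(a)+\lambda$. Exchanging $a$ and $b$ yields \eqref{eq:potential}, and hence $\alpha^*\le\tau_\infty$.

Fix a schedule and the strategies chosen at all moves other than each player's last one. Then $I(\gamma)$ is continuous in the endpoint $a$ when the costs are continuous. So $\Phi_\lambda$ is an infimum of continuous functions. Finally, by \eqref{eq:long}, a path longer than the stated bound does worse than $\gamma_a$.
\end{proof}

\section{Two-sided estimates of $\alpha^*$ for general games}

\subsection{Averaging over the order of moves}

Let $\omega(a,b)$ be the average of $I$ over all direct paths from $a$ to $b$, with $\omega(a,a)=0$. By the definition of $\rho$,
\begin{equation}\label{eq:near}
|I(\gamma)-\omega(a,b)|\le\rho\,d(a,b)\qquad\text{for every direct path $\gamma$ from $a$ to $b$.}
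\end{equation}
In a direct path each player uses at most two strategies. The first lemma shows that $\rho$ nevertheless controls triangles, in which a player may use three.

\begin{mylem}\label{lem:triangle}
If $x^1,x^2,x^3\in\mathcal A$ agree outside a set $S$ of $n\ge1$ players, then
\[
|\omega(x^1,x^2)+\omega(x^2,x^3)-\omega(x^1,x^3)|\le3\rho n .
\]
\end{mylem}

\begin{proof}
If $n$ is odd, add to the game and to $S$ a player with a single strategy and zero cost. This changes neither $\rho$ nor $\omega$, and now $|S|=2h$.

A labelling of $S$ by $1,2,3$ defines a profile: a player $i$ with label $k$ plays $x_i^k$. The \emph{type} of the labelling is the vector in $\mathbb Z_+^3$ that counts the three labels. Let $e_1,e_2,e_3$ be the unit vectors. For $m\in\mathbb Z_+^3$ with coordinate sum $2h-1$, let $F_k(m)$ be the mean of $J_i$ when $i$ is uniform in $S$, has label $k$, and the other players carry a uniform labelling of type $m$. Give the step $k\to l$, which leads from type $m+e_k$ to type $m+e_l$, the weight $F_l(m)-F_k(m)$.

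Take a sequence of labellings in which one label changes at a time, and apply one uniformly random permutation of $S$ to all of them. The expected value of $I$ along the resulting path is the total weight of the steps. We use two properties of the weights.
\begin{enumerate}
\item[(a)] Consecutive steps $k\to l$ and $l\to r$ have the same total weight as the single step $k\to r$, because all three involve the same $m$.
\item[(b)] Suppose that a sequence of steps starts at type $t$ and, for each $k$, has at most $t_k$ steps leaving label $k$. Then reordering it changes its weight by at most $\rho n$. Indeed, the steps can be assigned to distinct players of a labelling of type $t$. After any permutation of $S$ and deletion of null moves, the two orders are direct paths with common endpoints at distance at most $n$.
\end{enumerate}
Put $P_k=2he_k$ and $M_{kl}=h(e_k+e_l)$. Let $[U,V]=-[V,U]$ be the weight of the straight segment from $U$ to $V$. Then
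\[
\omega(x^k,x^l)=[P_k,M_{kl}]+[M_{kl},P_l].
\]
From $M_{12}$, take $h$ steps $1\to2$ and then $h$ steps $2\to3$. Interleaving them by (b) and merging pairs by (a) gives
\[
\big|[M_{12},P_2]+[P_2,M_{23}]-[M_{12},M_{23}]\big|\le\rho n .
\]
From $P_1$, exchanging $h$ steps $1\to2$ with $h$ steps $1\to3$ gives
\[
\big|[P_1,M_{12}]+[M_{12},M_{23}]-[P_1,M_{13}]-[M_{13},M_{23}]\big|\le\rho n .
\]
From $M_{13}$, interleaving and merging $h$ steps $1\to3$ and $h$ steps $3\to2$ gives
\[
\big|[M_{13},M_{23}]-[M_{13},P_3]-[P_3,M_{23}]\big|\le\rho n .
\]
The three expressions inside the absolute values add up to $\omega(x^1,x^2)+\omega(x^2,x^3)-\omega(x^1,x^3)$.
\end{proof}

In the next estimate, the number of links in a chain multiplies only the number of players who may move in more than one link.

\begin{mylem}\label{lem:chain}
Let $q\ge2$ and $x^0,\ldots,x^q\in\mathcal A$, where $x^{r-1}$ and $x^r$ agree outside a nonempty set $S_r$. Let $\ell=\sum_r|S_r|$, and let $R$ be the set of players that belong to at least two of the $S_r$. Then $D:=\sum_{r=1}^q\omega(x^{r-1},x^r)-\omega(x^0,x^q)$ satisfies
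\[
|D|\le\rho\,(5\ell+4q|R|)\qquad\text{and}\qquad|D|\le2\ell\,\tau_{q+1}.
\]
\end{mylem}

\begin{proof}
The number $D$ is an average of $I$ over closed paths of length at most $2\ell$ with at most $q+1$ moves per player. This gives the second bound.

For the first, freeze the players in $R$: put $y_i^r=x_i^0$ for $i\in R$, and $y_i^r=x_i^r$ otherwise. Define
\[
E_r:=\big[\omega(y^{r-1},x^{r-1})+\omega(x^{r-1},x^r)\big]-\big[\omega(y^{r-1},y^r)+\omega(y^r,x^r)\big].
\]
The four profiles agree outside $R\cup S_r$. By Lemma~\ref{lem:triangle}, the first bracket is within $3\rho|R\cup S_r|$ of $\omega(y^{r-1},x^r)$. The two legs of the second bracket involve disjoint sets of players, so that bracket is an average over direct paths from $y^{r-1}$ to $x^r$. With \eqref{eq:near} we get $|E_r|\le4\rho(|R|+|S_r|)$. Since $y^0=x^0$,
\[
D=\sum_{r=1}^qE_r+\Big[\sum_{r=1}^q\omega(y^{r-1},y^r)+\omega(y^q,x^q)\Big]-\omega(x^0,x^q).
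\]
Each player changes strategy at most once along $y^0,\ldots,y^q,x^q$. The last bracket is therefore an average over direct paths from $x^0$ to $x^q$, and it is within $\rho\ell$ of $\omega(x^0,x^q)$. Adding the estimates proves the claim.
\end{proof}

\subsection{Estimate of $\alpha^*$}

\begin{mythm}\label{thm:main}
For every $N$-player game and every integer $q\ge2$,
\begin{equation}\label{eq:explicit}
\alpha^*\le(5\log_qN+4q+15)\,\rho,\qquad\alpha^*\le(2\log_qN+6)\,\tau_{q+1}.
\end{equation}
Consequently, for $N\ge3$ and $2\le\beta\le N$,
\begin{equation}\label{eq:main}
\frac\rho2\le\alpha^*\le C\,\frac{\log N}{\log\log N}\,\rho,\qquad\qquad\tau_\beta\le\alpha^*\le C\,\kappa(N,\beta)\,\tau_\beta .
\end{equation}
\end{mythm}

\begin{proof}
Take a cycle $\gamma$ of length $p$, and extend its profiles $a^t$ and movers $i_t$ periodically. For $m\ge1$, set
\begin{equation}\label{eq:sigma}
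\sigma(m):=\frac1{pm}\sum_{t=0}^{p-1}\omega(a^t,a^{t+m}),\qquad g(m):=\frac1{pm}\sum_{t=0}^{p-1}\big|\{i_{t+1},\ldots,i_{t+m}\}\big| .
\end{equation}
Then $\sigma(1)=I(\gamma)/p$. Also $\sigma(m)\to0$ as $m\to\infty$, since only finitely many values of $\omega$ occur. Moreover, $g(1)=1$ and $0\le g(m)\le\min\{1,N/m\}$, so
\[
\sum_{k\ge0}g(q^k)\le\log_qN+3 .
\]

Apply Lemma~\ref{lem:chain} to $x^r=a^{t+rm}$, with $S_r$ the set of movers between these two consecutive profiles. We have $|R|\le\ell-|\bigcup_rS_r|$. The average of $\ell$ over $t$ is $qm\,g(m)$, that of $|\bigcup_rS_r|$ is $qm\,g(qm)$, and that of $D$ is $qm\,(\sigma(m)-\sigma(qm))$. Hence
\begin{align*}
|\sigma(m)-\sigma(qm)|&\le\rho\,\big[5g(m)+4q\big(g(m)-g(qm)\big)\big],\\
|\sigma(m)-\sigma(qm)|&\le2\tau_{q+1}\,g(m).
\end{align*}
Sum over $m=1,q,q^2,\ldots$. The differences $g(m)-g(qm)$ add up to $1$. This bounds $|I(\gamma)|/p$ by both right-hand sides in \eqref{eq:explicit}, and Lemma~\ref{lem:dual} gives \eqref{eq:explicit}.

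The lower bounds in \eqref{eq:main} follow from \eqref{eq:easy} and Lemma~\ref{lem:dual}. For the upper bounds, write $\lambda=\log N>1$ and $\kappa=\kappa(N,\beta)\ge1/2$, and choose $q=\max\{\beta-1,\lceil\sqrt\lambda\,\rceil\}\ge2$. Then $q^4\ge\beta\lambda$, so $\log_qN\le4\kappa$. If $q=\beta-1$, the second inequality in \eqref{eq:explicit} gives $\alpha^*\le C\kappa\tau_\beta$. Otherwise $\beta\le q\le2\sqrt\lambda$. In that case $\log(\beta\lambda)\le3\sqrt\lambda$ and $q\le6\kappa$, so the first inequality gives $\alpha^*\le C\kappa\rho\le2C\kappa\tau_\beta$. The value $\beta=2$ always falls under this second case, which proves the bound in terms of $\rho$.
\end{proof}

\subsection{Optimality of the estimates}

For a real $N\times N$ matrix $w$ with zero diagonal, let $\Gamma(w)$ be the static game with
\[
\mathcal A_i=\{-1,1\},\qquad J_i(s)=s_i\sum_{j}w_{ij}s_j .
\]

\begin{mythm}\label{thm:sharp}
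For all $N\ge3$ and $2\le\beta\le N$, there is a matrix $w$ such that $\Gamma(w)$ satisfies $0<\alpha^*<\infty$ and
\[
\alpha^*\ge\frac{\kappa(N,\beta)}{1120}\,\tau_\beta\ge\frac{\kappa(N,\beta)}{2240}\,\rho .
\]
\end{mythm}

\begin{proof}
\emph{Step 1: the game.} Let $n\ge1$, and let $\nu\ge\max\{n,\beta\}$ be a power of two. Put
\[
q=\nu^6,\qquad h_j=q^{n+j}\quad(1\le j\le n),\qquad M=\nu h_n .
\]
The players are $M$ \emph{leaves}, numbered $1,\ldots,M$, and disjoint groups $H_1,\ldots,H_n$ of \emph{hubs}, with $|H_j|=h_j$. There are at most $2M\le\nu^{14n}$ of them.

For each level $j$, split the leaves into consecutive blocks of size $\nu h_j$. There are $q^{n-j}\le h_j$ such blocks. Assign to them distinct rows of a Hadamard matrix of order $h_j$, which exists because $h_j$ is a power of two. These rows are orthogonal sign vectors. If $v_{j,l}$ is the row of the block containing leaf $l$, put
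\[
F_{j,l}(s):=\frac{\langle v_{j,l},s_{H_j}\rangle}{h_j}\in[-1,1],\qquad J_l(s):=s_l\sum_{j=1}^nF_{j,l}(s).
\]
Hubs have zero cost. This is a game of the form $\Gamma(w)$.

\emph{Step 2: $\alpha^*\ge n$.} Start with all leaves at $-1$ and with $s_{H_j}=-v_{j,M}$. Go through the leaves in order. Whenever leaf $l$ opens a block of level $j$, first set $s_{H_j}=v_{j,l}$, using $h_j$ moves. Then switch leaf $l$ to $+1$. After the last leaf, repeat the whole pass with all signs reversed. This closes the path. Each of the $2M$ leaf moves contributes $2n$, and the length is $2M(1+n/\nu)\le4M$. Hence $\alpha^*\ge n$.

\emph{Step 3: $\tau_\beta\le20$.} Let $s^0,\ldots,s^\ell$ be a cycle with at most $\beta$ moves per player. Its value is $\sum_jI_j$, where
\[
I_j:=\sum_{t:\ i_t\text{ is a leaf}}\big(s^t_{i_t}-s^{t-1}_{i_t}\big)F_{j,i_t}(s^t).
\]
We claim that
\begin{equation}\label{eq:three}
|I_j|\le2\ell,\qquad|I_j|\le\frac{4\ell^2}{h_j},\qquad|I_j|\le\frac{6\ell}{\nu}+2qh_j .
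\end{equation}
The first bound is clear. The increments of each leaf sum to zero, so $F_{j,i_t}(s^t)$ may be replaced by $F_{j,i_t}(s^t)-F_{j,i_t}(s^0)$. This difference has modulus at most $2\ell/h_j$, which gives the second bound.

For the third, note that the group $H_j$ makes at most $\beta h_j$ moves. Record its configuration at the start and after every $h_j/\nu$ of these moves. With at most $\beta\nu$ records, every configuration of $H_j$ in the cycle is within $h_j/\nu$ moves of a recorded one. By Bessel's inequality, at any configuration the sum of $F_{j,l}^2$, with one leaf $l$ from each block, is at most $1$. Thus at most $\beta\nu^3$ blocks have $|F_{j,l}|>1/\nu$ at some recorded configuration. The leaves of these blocks make at most $\beta^2\nu^4h_j\le qh_j$ moves, each contributing at most $2$. All other leaves have $|F_{j,l}|\le3/\nu$ throughout. This proves \eqref{eq:three}.

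By the third bound, the levels with $qh_j\le\ell$ contribute at most $6\ell n/\nu+4\ell\le10\ell$ in total. By the second, the levels with $h_j>\ell$ contribute at most $8\ell$. At most one level remains, and it contributes at most $2\ell$. So $\tau_\beta\le20$.

\emph{Step 4: the parameters.} If $\kappa=\kappa(N,\beta)<28$, any $\Gamma(w)$ that is not a potential game will do, since $\alpha^*\ge\tau_\beta$. Otherwise, let $\nu$ be the least power of two with $\nu\ge\beta\log N$, and let $n=\lfloor\log N/(14\log\nu)\rfloor$. As $\nu\le(\beta\log N)^2$, we have $n\ge\lfloor\kappa/28\rfloor\ge\kappa/56$. Also $\max\{n,\beta\}\le\nu$ and $\nu^{14n}\le N$. Add isolated players with zero cost until there are $N$ players. Steps 2 and 3 are unaffected, and $\alpha^*\ge n\ge\kappa\tau_\beta/1120$. The last inequality of the theorem is \eqref{eq:easy}.
\end{proof}

\section{The minimal $\alpha$ of open-loop stochastic LQ games}

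We use the model of \cite[Section 4]{HS}. Player $i$ chooses an $\mathbb R^{k_i}$-valued control from a set $\mathcal U_i\subset\mathcal H^2$ containing $0$. The state $X^u\in\mathbb R^n$ solves
\[
dX^u_s=(A_sX^u_s+B_su_s+b_s)\,ds+\sum_{h=1}^{d_W}(C^h_sX^u_s+D^h_su_s+\sigma^h_s)\,dW^h_s,\qquad X^u_0=x,
\]
where $W$ is a Brownian motion. With $Z^u=(X^u,u)$, the costs are
\[
J_i(u)=\mathbb E\Big[\int_0^T\Big(\tfrac12(Z_s^u)^\top\Pi_i(s)Z_s^u+\pi_i(s)^\top Z^u_s\Big)ds+\tfrac12(X_T^u)^\top G_iX_T^u+g_i^\top X_T^u\Big].
\]
The coefficients are deterministic, the matrices are bounded, $\Pi_i$ and $G_i$ are symmetric, and $b,\sigma^h,\pi_i$ are square integrable.

Identify a control $v_i$ with the profile $(0,\ldots,v_i,\ldots,0)$. The variational process $Y^v$ solves the state equation with control $v$ and with $x,b,\sigma^h$ set to zero. Thus $X^u=X^0+\sum_iY^{u_i}$. Define
\begin{gather*}
\mathfrak b_i(v,v'):=\mathbb E\Big[\int_0^T\begin{pmatrix}Y^v_s\\v_s\end{pmatrix}^{\!\top}\Pi_i(s)\begin{pmatrix}Y^{v'}_s\\v'_s\end{pmatrix}ds+(Y_T^v)^\top G_iY_T^{v'}\Big],\\
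\Delta(v,v'):=\sum_{i,j}(\mathfrak b_i-\mathfrak b_j)(v_i,v'_j).
\end{gather*}
The forms $\mathfrak b_i$ are symmetric, so $\Delta$ is antisymmetric. The term $\Delta(v_i,v'_j)$ is the difference of mixed second-order linear derivatives estimated in \cite{HS}.

\subsection{A formula for the order sensitivity}

\begin{mythm}\label{thm:LQ}
In the above game,
\begin{equation}\label{eq:rhoLQ}
\rho=\max_{1\le m\le N}\ \max_{i_1,\ldots,i_m\ \mathrm{distinct}}\ \sup_{v_i\in\mathcal U_i-\mathcal U_i}\ \frac1m\Big|\sum_{1\le r<t\le m}\Delta(v_{i_t},v_{i_r})\Big| .
\end{equation}
Every $\alpha$-potential function has $\alpha\ge\rho/2$. If $N\ge3$ and $\rho<\infty$, there is one with $\alpha\le C\rho\log N/\log\log N$.
\end{mythm}

\begin{proof}
Write $J_i(u)=J_i(0)+l_i(u)+\frac12\mathfrak b_i(u,u)$ with $l_i$ linear. The potential used in \cite{GLZ,HS} is $\Phi^0(u)=\sum_i[l_i(u_i)+\frac12\mathfrak b_i(u_i,u)]$. Expanding both sides shows that
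\begin{equation}\label{eq:identity}
J_i(u+v_i)-J_i(u)=\Phi^0(u+v_i)-\Phi^0(u)+\tfrac12\Delta(v_i,u).
\end{equation}
Hence the direct path from $u$ to $u+v$ with schedule $i_1,\ldots,i_m$ has
\begin{equation}\label{eq:direct}
I(\gamma)=\Phi^0(u+v)-\Phi^0(u)+\tfrac12\Delta(v,u)+\tfrac12\sum_{r<t}\Delta(v_{i_t},v_{i_r}).
\end{equation}
Only the last sum depends on the schedule, and reversing the schedule changes its sign. The largest difference between two direct paths is therefore the largest modulus of this sum. Listing players with $v_i=0$ does not increase the right-hand side of \eqref{eq:rhoLQ}, so \eqref{eq:rhoLQ} follows. The remaining claims come from Theorem~\ref{thm:main} and Lemma~\ref{lem:dual}.
\end{proof}

\begin{Remark}
A row-sum bound takes the modulus of each term $\Delta(v_i,v_j)$ and looks at the worst player. Formula \eqref{eq:rhoLQ} keeps the signs and averages over a coalition. Section~5 shows that each of these two changes can gain a power of $N$.
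\end{Remark}

\subsection{Reduction to finite-dimensional control problems}

The potential $\Phi^0$ requires $N$ variational processes. A nearly optimal potential requires only a fixed multiple of that number, together with a finite search over schedules.

\begin{mycor}
Suppose that $0<\alpha^*<\infty$, and let $\varepsilon>0$. There is a $(1+\varepsilon)\alpha^*$-potential function whose infimum is the least of the values of finitely many, possibly indefinite, LQ problems. Each of them has controls constrained to the sets $\mathcal U_i$ and state dimension at most $n(1+N+2N/\varepsilon)$.
\end{mycor}

\begin{proof}
Apply Lemma~\ref{lem:dual} with $z=0$ and $\lambda=(1+\varepsilon)\alpha^*$. Only schedules of length $\ell\le N(1+2/\varepsilon)$ are needed. Fix one, and let $v^t\in\mathcal U_{i_t}$ be the control adopted at move $t$. The state of each profile on the path is $X^0$ plus a sum of some of the $Y^{v^t}$. Thus $I(\gamma)+\lambda\ell$ is an LQ cost in the controls $(v^1,\ldots,v^\ell)$ and the state $(X^0,Y^{v^1},\ldots,Y^{v^\ell})$.
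\end{proof}

\section{Application: Network games}

\subsection{The network model}

Let $w$ be a real matrix with zero diagonal, and put $K=w-w^\top$. We consider costs
\begin{equation}\label{eq:net}
J_i(a)=c_i(a_i)+\sum_{j\ne i}w_{ij}\langle\xi_i(a_i),\xi_j(a_j)\rangle+\tilde c_i(a_{-i}),
\end{equation}
where the maps $\xi_i$ take values in one real Hilbert space. The functions $c_i$ and $\tilde c_i$ are arbitrary, and they contribute nothing to $I(\gamma)$ when $\gamma$ is a cycle.

\begin{assumption}\label{ass:net}
There are constants $0<\theta\le\bar\theta$ with the following properties.
\begin{enumerate}
\item[(i)] $\|\xi_i(a_i)\|^2\le\bar\theta$ for all $i$ and $a_i$.
\item[(ii)] Each player has two strategies $a_i^\pm$ such that the vectors $\eta_i=\frac12(\xi_i(a_i^+)-\xi_i(a_i^-))$ satisfy $\langle\eta_i,\eta_j\rangle=\theta$ for $i\ne j$.
\end{enumerate}
\end{assumption}

\begin{example}[The network LQ game of \cite{GLZ,HS}]\label{ex:LQ}
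Let $dX_{i,s}=(\mu_i(s)X_{i,s}+u_{i,s})ds+\sigma_i(s)dW_{i,s}$, with $|\mu_i|\le\bar\mu$ and $\|u_i\|_{\mathcal H^2}\le L$. For weights $q_{ij}\ge0$, let
\[
J_i(u)=\mathbb E\Big[\int_0^T\Big(u_{i,s}^2+\frac1N\sum_{j\ne i}q_{ij}(X_{i,s}-X_{j,s})^2\Big)ds+\gamma_i(X_{i,T}-d_i)^2\Big].
\]
Write $X_i=X_i^0+Y_i$, where $X_i^0$ is the uncontrolled state. Then \eqref{eq:net} holds with $\xi_i=Y_i\in\mathcal H^2$ and $w_{ij}=-2q_{ij}/N$. Every antisymmetric $K$ arises in this way: take $w_{ij}=\min\{K_{ij},0\}$.

The controls $\pm c(1-\mu_i(s)s)$, with $c=L/(\sqrt T(1+\bar\mu T))$, give $Y_{i,s}=\pm cs$. So Assumption~\ref{ass:net} holds with
\[
\theta=\frac{L^2T^2}{3(1+\bar\mu T)^2},\qquad\bar\theta=e^{2\bar\mu T}L^2T^2 .
\]
The same constants work under the pointwise constraint $|u_{i,s}|\le L/\sqrt T$, in which case $T|Y_{i,s}|^2\le\bar\theta$.

Suppose now that all $\mu_i$ coincide and the constraint is $\|u_i\|_{\mathcal H^2}\le L$. The map $V:u_i\mapsto Y_i$ is a compact operator on $L^2(0,T)$, so it attains its norm at a unit vector $f$. The controls $\pm Lf$ then give $\theta=\bar\theta=L^2\|V\|^2$.
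\end{example}

\begin{example}[Crowd motion \cite{GLZjump,HWZD}]\label{ex:crowd}
Let the state $X_i$ depend only on the strategy of player $i$, through possibly nonlinear dynamics. Let the interaction cost be $\sum_jw_{ij}\mathbb E\int_0^Tk(X_{i,s}-X_{j,s})ds$, where $k$ is real, continuous and positive definite. By Bochner's theorem, $k(x-y)=\langle\varphi(x),\varphi(y)\rangle$ for a continuous Hilbert-valued map $\varphi$. Take $\xi_i=\varphi(X_i)$ and $\bar\theta=Tk(0)$. Condition (ii) holds, for instance, if the pairs of states $(X_i^+,X_i^-)$ under two chosen strategies are independent and identically distributed across players, and $\theta:=\frac14\int_0^T\|\mathbb E\varphi(X^+_{1,s})-\mathbb E\varphi(X^-_{1,s})\|^2ds>0$.
\end{example}

\subsection{Reduction to a static two-action game}

Write $\alpha^*(w)$ and $\tau_\beta(w)$ for the quantities of $\Gamma(w)$. Identities \eqref{eq:identity} and \eqref{eq:direct} hold in $\Gamma(w)$ with $\Phi^0(s)=\frac12s^\top ws$ and $\Delta(v,v')=v^\top Kv'$. In particular, these quantities depend only on $K$.

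We use Grothendieck's inequality with Krivine's bound on its constant \cite{Kr}. For every real matrix $(m_{rt})$ and all vectors $x_r,y_t$ in the unit ball of a real Hilbert space,
\begin{equation}\label{eq:groth}
\Big|\sum_{r,t}m_{rt}\langle x_r,y_t\rangle\Big|\le2\max_{\epsilon_r,\epsilon'_t=\pm1}\Big|\sum_{r,t}m_{rt}\epsilon_r\epsilon'_t\Big| .
\end{equation}

\begin{mythm}\label{thm:net}
Under Assumption~\ref{ass:net}, we have $\theta\tau_\beta(w)\le\tau_\beta\le4\bar\theta\tau_\beta(w)$ for $2\le\beta\le\infty$. In particular,
\begin{equation}\label{eq:compare}
\theta\,\alpha^*(w)\le\alpha^*\le4\bar\theta\,\alpha^*(w).
\end{equation}
Suppose also that $\xi_i(a_i)=\varphi(Z_i^{a_i})$, viewed in $L^2(\Omega\times[0,T])$. Here $Z_i^{a_i}$ is a measurable process with values in a set $O\subset\mathbb R^d$, and $\varphi$ is a continuous Hilbert-valued map with $T\|\varphi\|^2\le\bar\theta$ on $O$. Then there is a bounded Borel function $\psi$ on $O^N$ such that
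\begin{equation}\label{eq:local}
\Phi(a)=\sum_ic_i(a_i)+\mathbb E\int_0^T\psi(Z_{1,s}^{a_1},\ldots,Z_{N,s}^{a_N})\,ds
\end{equation}
is an $\alpha$-potential function with $\alpha\le4(\bar\theta/\theta)\alpha^*$.
\end{mythm}

\begin{proof}
Restrict player $i$ to $a_i^\pm$, indexed by $s_i=\pm1$. The cost becomes $\theta s_i\sum_jw_{ij}s_j$, plus a function of $s_i$, plus a function of $s_{-i}$. This gives the lower bounds.

The upper bounds use only condition (i). Fix a cycle $\gamma$ with schedule $i_1,\ldots,i_\ell$ and at most $\beta$ moves per player. Let $x_t=\xi_{i_t}(a^t_{i_t})$. Interactions with players who never move telescope to zero. For any other player $j$, the value of $\xi_j$ at any time is $x_r$, where $r$ is the latest move of $j$, counted cyclically. Therefore
\[
I(\gamma)=\sum_{r,t}m_{rt}\langle x_r,x_t\rangle
\]
for a symmetric matrix $m$ that depends only on $w$ and the schedule. Its diagonal vanishes, because only distinct players interact.

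Put $Q(\epsilon)=\epsilon^\top m\epsilon$. Each $\epsilon\in\{-1,1\}^\ell$ defines a cycle of $\Gamma(w)$ with the same schedule and with value $Q(\epsilon)$. So $|Q|\le\ell\tau_\beta(w)$ on $\{-1,1\}^\ell$, and hence on $[-1,1]^\ell$, since $Q$ is affine in each variable. Now
\[
\epsilon^\top m\epsilon'=Q\Big(\frac{\epsilon+\epsilon'}2\Big)-Q\Big(\frac{\epsilon-\epsilon'}2\Big),
\]
and \eqref{eq:groth} yields $|I(\gamma)|\le4\bar\theta\ell\tau_\beta(w)$. The case $\beta=\infty$ gives \eqref{eq:compare}.

For the last claim, apply the upper bound to the static game on $O^N$ with costs $\sum_jw_{ij}\langle\varphi(z_i),\varphi(z_j)\rangle$. Lemma~\ref{lem:dual} provides an upper semicontinuous potential $\psi$ with error at most $4\bar\theta\alpha^*(w)/T$. It is bounded, because the costs are bounded and any two profiles are $N$ moves apart. A deviation by player $i$ changes only $Z_i$. Integrating \eqref{eq:potential} for $\psi$ over $\Omega\times[0,T]$ shows that \eqref{eq:local} has error at most $4\bar\theta\alpha^*(w)\le4(\bar\theta/\theta)\alpha^*$.
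\end{proof}

When the $c_i$ are ordinary running and terminal costs, \eqref{eq:local} is a standard control cost. Its state is $X$ in Example~\ref{ex:crowd}. In Example~\ref{ex:LQ} with the pointwise constraint, its state is the pair $(X,Y)$ already used in \cite{HS}.

\begin{mycor}
The orders of both factors in \eqref{eq:main} are optimal within the network LQ games of Example~\ref{ex:LQ} with $\mu_i=0$.
\end{mycor}

\begin{proof}
Choose weights $q_{ij}\ge0$ with the same $K$ as the game of Theorem~\ref{thm:sharp}. Since $\theta=\bar\theta$, Theorem~\ref{thm:net} gives $0<\alpha^*<\infty$ and $\alpha^*\ge\kappa(N,\beta)\tau_\beta/4480$. For $\rho$, take $\beta=2$ and use \eqref{eq:easy}.
\end{proof}

\subsection{Pairwise potentials and acyclic networks}

Define the maximal average degree of the asymmetry by
\[
\mathsf d(K):=\max_{\emptyset\ne S\subset\mathcal I_N}\frac1{|S|}\sum_{i,j\in S}|K_{ij}| .
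\]
A function on $\mathcal A$ has \emph{order} $r$ if it is a sum of terms that each involve at most $r$ players. Quadratic functionals of the controls have order $2$. Part (i) below uses the linear programming duality for densest subgraphs \cite{Ch}. Part (ii) uses a standard argument for bounded polynomials on the cube; see, e.g., \cite{FHKL}.

\begin{mypro}\label{pro:pair}
Let Assumption~\ref{ass:net} hold.
\begin{enumerate}
\item[(i)] Some function $\sum_ic_i+\sum_{i<j}m_{ij}\langle\xi_i,\xi_j\rangle$ is a $\bar\theta\,\mathsf d(K)$-potential function.
\item[(ii)] Every $\alpha$-potential function of order $r\ge2$ has $\alpha\ge\theta\,\mathsf d(K)/(r-1)$.
\item[(iii)] If the directed graph $\{(i,j):K_{ij}>0\}$ is acyclic, then $\alpha^*\ge\theta\,\mathsf d(K)$.
\end{enumerate}
\end{mypro}

\begin{proof}
(i) Consider numbers $p_{ij}\ge0$ with $p_{ij}+p_{ji}=1$. By the minimax theorem,
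\[
\min_p\max_i\sum_jp_{ij}|K_{ij}|=\max_\lambda\sum_{i<j}|K_{ij}|\min\{\lambda_i,\lambda_j\},
\]
where $\lambda$ ranges over probability vectors. With $S_t=\{i:\lambda_i>t\}$, the last sum equals $\frac12\int_0^1\sum_{i,j\in S_t}|K_{ij}|\,dt\le\mathsf d(K)/2$. For an optimal $p$, the matrix $m_{ij}=w_{ij}-p_{ij}K_{ij}$ is symmetric. The error in a deviation of player $i$ is $\sum_jp_{ij}K_{ij}\langle\xi_i(b_i)-\xi_i(a_i),\xi_j(a_j)\rangle$, whose modulus is at most $\bar\theta\,\mathsf d(K)$.

(ii) On the strategies $a_i^\pm$, the potential is a multilinear polynomial in $s$ of degree at most $r$. Let $\phi_{ij}=\phi_{ji}$ be its coefficient of $s_is_j$. The polynomial
\[
f_i(s_{-i})=(J_i-\Phi)(1,s_{-i})-(J_i-\Phi)(-1,s_{-i})
\]
is multilinear of degree at most $r-1$, and is bounded by $\alpha$ on $[-1,1]^{N-1}$. Its coefficient of $s_j$ is $2(\theta w_{ij}-\phi_{ij})$. Let $\epsilon$ be the vector of signs of these coefficients. Bernstein's inequality $|P'(0)|\le(\deg P)\max_{[-1,1]}|P|$, applied to $P(t)=f_i(t\epsilon)$, gives
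\[
2\sum_{j\ne i}|\theta w_{ij}-\phi_{ij}|\le(r-1)\alpha .
\]
Sum over $i\in S$ and use $\theta|K_{ij}|\le|\theta w_{ij}-\phi_{ij}|+|\theta w_{ji}-\phi_{ij}|$.

(iii) Number the players so that $K_{ij}\ge0$ for $i>j$. In $\Gamma(w)$, let the players in $S$ switch from $-1$ to $1$, first in increasing and then in decreasing order. By \eqref{eq:direct}, the two values differ by $2\sum_{i,j\in S}|K_{ij}|$. So $\alpha^*(w)\ge\mathsf d(K)$ by \eqref{eq:easy}, and \eqref{eq:compare} applies.
\end{proof}

Taking $\theta=\bar\theta$ in Proposition~\ref{pro:pair} gives exact values.

\begin{mycor}\label{cor:exact}
In Example~\ref{ex:LQ}, let all $\mu_i$ coincide and let the constraint be $\|u_i\|_{\mathcal H^2}\le L$. The least $\alpha$ among quadratic potential functions is
\[
\frac{2L^2\|V\|^2}{N}\max_{S\ne\emptyset}\frac1{|S|}\sum_{i,j\in S}|q_{ij}-q_{ji}| .
\]
If the relation $q_{ij}>q_{ji}$ has no directed cycle, this number equals $\alpha^*$.
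\end{mycor}

For a star with unit asymmetries, the maximum in this formula is below $2$, whereas the maximal row sum is $N-1$.

\subsection{Dense networks}

Let $\chi(m)$ be the maximum of $x^\top Ky$ over $x,y\in[-1,1]^N$ supported in a common set of at most $m$ players. Put $\delta_N=\chi(N)/N$. Up to a factor of $4$, $\chi(N)$ is the cut norm of $K$ \cite{AN}.

\begin{mylem}\label{lem:cut}
We have $\displaystyle\max_{m}\frac{\chi(m)}{2m}\le\alpha^*(w)\le2\sum_{k\ge1}2^{-k}\chi(2^k)$.
\end{mylem}

\begin{proof}
Let $\chi(m)$ be attained by sign vectors $x,y$ on a set $S$. Since $K$ has zero diagonal, a random partition shows that $\sum_{i\in S_2,j\in S_1}K_{ij}x_iy_j\ge\chi(m)/4$ for some partition $S=S_1\cup S_2$. Let $S_1$ switch from $-y$ to $y$, and $S_2$ from $-x$ to $x$. By \eqref{eq:direct}, exchanging the two groups while keeping their internal orders changes $I$ by at least $\chi(m)$. The lower bound follows from \eqref{eq:easy}.

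For the upper bound, put $\tilde\omega(s,s')=\frac12(s')^\top Ks$. By \eqref{eq:identity}, a cycle has $I(\gamma)=\sum_t\tilde\omega(s^{t-1},s^t)$. Moreover,
\[
\tilde\omega(s,s')+\tilde\omega(s',s'')-\tilde\omega(s,s'')=\tfrac12(s''-s')^\top K(s'-s).
\]
Define $\tilde\sigma$ as in \eqref{eq:sigma}, with $\tilde\omega$ in place of $\omega$. Then $|\tilde\sigma(m)-\tilde\sigma(2m)|\le\chi(2m)/m$. Sum over $m=1,2,4,\ldots$ and apply Lemma~\ref{lem:dual}.
\end{proof}

\begin{mythm}\label{thm:dense}
Consider a sequence of games \eqref{eq:net} that satisfy Assumption~\ref{ass:net} with $\theta,\bar\theta$ independent of $N$.
\begin{enumerate}
\item[(i)] If $|K_{ij}|\le M/N$ for a constant $M$, then $\frac12\theta\delta_N\le\alpha^*\le32\,\bar\theta\sqrt{M\delta_N}$. Hence $\alpha^*\to0$ if and only if $\delta_N\to0$.
\item[(ii)] Let $w_{ij}=c\,q_{ij}/N$, where $c\ne0$ is fixed and the $q_{ij}$, $i\ne j$, are independent Bernoulli variables with a fixed parameter $p\in(0,1)$. There are $c_1,c_2>0$, independent of $N$, such that with probability tending to one
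\[
c_1N^{-1/2}\le\alpha^*\le c_2N^{-1/2},
\]
while every $\alpha$-potential function of order $r\ge2$ has $\alpha\ge c_1/(r-1)$.
\end{enumerate}
\end{mythm}

\begin{proof}
(i) We have $2^{-k}\chi(2^k)\le\min\{M2^k/N,\ \delta_NN2^{-k}\}$. The sum over $k$ splits into two geometric series, each at most $2\sqrt{M\delta_N}$. Now use Lemma~\ref{lem:cut} and \eqref{eq:compare}.

(ii) By scaling, take $c=1$. For sign vectors $x,y$ on a set $S$ of size $m$,
\[
N\,x^\top Ky=\sum_{i<j,\ i,j\in S}(q_{ij}-q_{ji})(x_iy_j-x_jy_i).
\]
The terms are independent, centered and bounded by $2$. By Hoeffding's inequality, the sum exceeds $t$ with probability at most $\exp(-t^2/(4m^2))$. There are at most $(4eN/m)^m$ triples $(S,x,y)$. Outside an event of probability at most $\sum_{m\le N}(4eN/m)^{-m}=O(1/N)$, we therefore have
\[
\chi(m)\le\frac{3m^{3/2}\sqrt{\log(4eN/m)}}N\qquad(1\le m\le N).
\]
Since $\chi(m)=\chi(N)$ for $m>N$, Lemma~\ref{lem:cut} gives $\alpha^*(w)\le CN^{-1/2}$.

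With probability tending to one, every row of $K$ has at least $p(1-p)N$ entries equal to $\pm1/N$. On this event $\mathsf d(K)\ge p(1-p)$. Averaging over sign vectors $y$ and using Khintchine's inequality also gives
\[
\chi(N)\ge\mathbb E_y\sum_i|(Ky)_i|\ge\sqrt{p(1-p)N/3}.
\]
The claims follow from Lemma~\ref{lem:cut}, \eqref{eq:compare} and Proposition~\ref{pro:pair}(ii).
\end{proof}

\begin{Remark}
Directed Erd\H{o}s--R\'enyi networks appear in \cite{PZ,RJPKT}. In the setting of Theorem~\ref{thm:dense}(ii), the row-sum bounds do not tend to zero, and neither does the error of any quadratic potential. The games are nevertheless asymptotically potential. If the same graph is reoriented acyclically, every $|K_{ij}|$ is unchanged, but $\alpha^*$ has order one by Proposition~\ref{pro:pair}(iii). So any upper bound that uses only the magnitudes of the pairwise asymmetries can be too large by a factor of order $\sqrt N$.
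\end{Remark}

\section{Concluding remarks}

The distance from an $N$-player game to the potential games is governed by how much coalition deviations depend on the order of moves, and the worst-case loss in this description has order $\log N/\log\log N$. Theorem~\ref{thm:main} needs no structure, so it also covers the closed-loop LQ games with multiplicative noise of \cite[Section 3]{HS}. We have not computed $\rho$ for those games.

Our results concern the size of $\alpha^*$ and the form of good potentials. Apart from the pairwise potential of Proposition~\ref{pro:pair}, which comes from a linear program of size $O(N^2)$, we do not claim that these potentials, or $\rho$ itself, can be computed efficiently. We also leave open whether a single standard control cost always attains $O(\alpha^*)$ in LQ games with coupled states.

\end{document}
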